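# Online Black-Box Prompt Optimization with a Sharp Regret Threshold under Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning searches a random $d$-dimensional subspace of a large embedding space and lets a frozen language model turn each point into text. The existing online guarantee for this pipeline assumes smooth losses and controls only gradients inside the subspace. We study regret against the best soft prompt of the **full** space, for arbitrary bounded losses and noisy feedback. The comparator has norm at most $B$ and is evaluated under a standard Gaussian perturbation. We prove that, over $T$ rounds, the minimax average regret jumps from $0$ to $1$ at
$$B^2=d\,\bigl(1-T^{-2/d}\bigr).$$
The threshold does not depend on the embedding dimension once that dimension is large. The main ingredient is a sharp theorem on random sections. Let $A$ be a standard Gaussian matrix with $d$ columns, and let $S$ be any set of Gaussian measure $e^{-\alpha d/2}$, where $0<\alpha<1$. With high probability, at least a fraction $(1-\alpha)^{d/2}e^{-o(d)}$ of the unit vectors $u$ satisfy $Au\in S$. Half-spaces attain this bound. In particular, on every loss landscape, a random $d$-dimensional subspace reaches the same quantile as $e^{(1-o(1))d/2}$ independent samples from the full space.

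## 1 Introduction

When a generative model is available only through an API, its prompt must be tuned from observed scores. A common method restricts the soft prompt to the range of a random matrix $A\in\mathbb R^{D\times d}$ (Sun et al., 2022), and a frozen open model decodes it into an instruction (Chen et al., 2023). Fang et al. (2026) brought this pipeline to data streams with noisy feedback and analyzed its local regret under a smoothness assumption.

That analysis leaves open whether the prompts found are good. Under greedy decoding the loss is piecewise constant in the soft prompt, so gradients say little. Even for convex losses, sublinear sliding-window local regret is compatible with linear dynamic regret (Hallak, 2026). Moreover, the projection discards almost all directions before learning starts, and a guarantee inside the subspace does not measure that loss.

The projection is the main mathematical obstacle. The set of good soft prompts is the preimage of a set of texts under a deep network. It need not be convex or connected, and it may depend on all $D$ coordinates. We show that none of this matters to leading order. Among all sets of a given Gaussian measure, half-spaces are the hardest to find through a random projection.

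Our contributions are as follows:

- We prove an asymptotically sharp lower bound on random sections of an arbitrary measurable set (Theorem 4.9). It implies that $(2+o(1))\kappa$ random dimensions suffice to meet any set of Gaussian measure $e^{-\kappa}$, and the constant $2$ is optimal.
- We locate the threshold between vanishing and maximal average regret, jointly in the projection dimension and the horizon (Theorem 4.10). The lower bound holds for every distribution of the projection matrix and every learner.
- For a fixed comparator radius and unbiased scores, we obtain regret $T^{1/2+o(1)}$ with $d=O(\sqrt{\ln T})$ (Theorem 4.12). No smoothness or drift assumption is needed.

## 2 Related Works

### 2.1 Random subspaces and prompt tuning

Li et al. (2018) and Aghajanyan et al. (2021) observed that networks can be trained in small random subspaces. Existing explanations assume structure in the loss. Wang et al. (2016) require it to depend on few directions, and Cartis et al. (2023) use Lipschitz continuity to place a ball inside a sublevel set. Larsen et al. (2022) apply the escape theorem of Gordon (1988), which gives conditions for a subspace to *miss* a set. A sharp converse is known for convex cones (Amelunxen et al., 2014).

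Two results on arbitrary sets are closest to ours. Klartag and Regev (2011) show that a random $d$-dimensional section approximately preserves the measure of any spherical set of measure at least $C\exp(-cd^{1/3})$. We treat measures $\exp(-\Theta(d))$, where a typical section can be exponentially smaller than its mean. Neeman (2014) proves that half-spaces maximize the probability that several *nonnegatively correlated* Gaussian vectors all lie in a set. Applied to the positive orthant, his inequality shows that about $4\kappa$ dimensions meet a set of measure $e^{-\kappa}$. It does not apply to the whole sphere. To our knowledge, the threshold $2\kappa$ and the sharp section bound are new.

### 2.2 Online learning without smoothness

Fang et al. (2026) build on the local regret of Hazan et al. (2017) and Aydore et al. (2019). We use a smoothed comparator, following Krishnamurthy et al. (2020). Eldowa et al. (2024) bound regret against finite families of distributions.

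Running a bandit algorithm on a random finite menu is classical (Berry et al., 1997; Chaudhuri and Kalyanakrishnan, 2018), and Hanneke and Wang (2026) relate hitting sets to adversarial learnability. We claim no novelty for this reduction. The new question is the quality of a menu confined to one random subspace, whose entries are strongly dependent.

## 3 Method

### 3.1 Online black-box prompt optimization

At round $t$ a sample $\xi^t=(x^t,y^t)$ arrives. A frozen generator $\mathcal F$ maps a soft prompt to text, and a black-box model $\mathcal G$ answers. With initial prompt $\phi_0$, the loss of an offset $w\in\mathbb R^D$ is
$$F^t(w)=\mathbb E\,\ell\bigl(\mathcal G(\mathcal F(w+\phi_0;\xi^t);x^t),\,y^t\bigr).$$
The expectation is over the randomness of the two models. The learner draws $A\in\mathbb R^{D\times d}$ once. In each round it chooses $z^t\in\mathbb R^d$, incurs $F^t(Az^t)$, and observes a noisy score $Y^t$.

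### 3.2 Spherical menu prompt tuning

The algorithm fixes a menu of unit vectors and runs the minimax bandit method of Audibert and Bubeck (2009) on it. It uses one evaluation per round.

**Algorithm 1** Spherical menu prompt tuning

**Input:** horizon $T$ and unit vectors $u_1,\dots,u_n\in\mathbb R^d$.

1. Draw $A$. Set $\hat L=0\in\mathbb R^n$ and $\eta=\sqrt{2/T}$.
2. For $t=1,\dots,T$:
   - Let $p$ minimize $\eta\langle p,\hat L\rangle-2\sum_i\sqrt{p_i}$ over the probability simplex.
   - Draw $i\sim p$, play $z^t=u_i$, and observe $Y^t$.
   - Update $\hat L_i\leftarrow\hat L_i+Y^t/p_i$.

## 4 Analysis

Throughout, $\gamma$ is the standard Gaussian measure on $\mathbb R^D$, and $\sigma$ is the uniform probability measure on a unit sphere. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension. All sets are Borel.

### 4.1 Definitions

**Definition 4.1. Regret against the full embedding space:**
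$$\mathfrak R_B(T)=\mathbb E\sum_{t=1}^T F^t(Az^t)-\inf_{w\in\mathbb R^D,\ \|w\|\le B}\ \sum_{t=1}^T\mathbb E\,F^t(w+g).$$
Some perturbation of the comparator is necessary, since an arbitrary loss can hide its minimum at a single point. Other perturbation scales are covered by rescaling $A$ and $w$.

**Definition 4.2. Search capacity:** For an integer $d\ge1$ and a real $N\ge1$, let
$$\mathcal K(d,N)=\frac d2\bigl(1-N^{-2/d}\bigr).$$
This function is $1$-Lipschitz in $\ln N$. It lies between $(1-e^{-1})\min\{d/2,\ln N\}$ and $\min\{d/2,\ln N\}$.

### 4.2 Assumptions

**Assumption 4.3. Bounded losses:** The Borel functions $F^1,\dots,F^T:\mathbb R^D\to[0,1]$ are fixed before $A$ is drawn.

**Assumption 4.4. Noisy feedback:** The score $Y^t$ lies in $[0,1]$. Given $A$, the menu, the past and $z^t$, its mean is within $\Delta$ of $F^t(Az^t)$.

**Assumption 4.5. Gaussian projection:** The entries of $A$ are independent $N(0,1)$ variables.

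Sampling noise in the two models corresponds to $\Delta=0$. Arbitrary additive noise of size at most $\Delta$ is covered by clipping the score to $[0,1]$.

### 4.3 Lemmas

Suppose $\gamma(S)=e^{-\kappa}$ with $0<\kappa<\infty$. For $0\le r\le 1$ define
$$\rho_r(y)=e^{\kappa}\,\mathbb P\bigl(y+\sqrt{1-r}\,g\in S\bigr).$$
Let $\nu_r$ be the probability measure with density $\rho_r$ with respect to $N(0,rI)$. For $r<1$ put $b_r=\nabla\ln\rho_r$, and for $0<h\le1-r$ put
$$\Lambda_y(g)=\frac{\rho_{r+h}(y+\sqrt h\,g)}{\rho_r(y)},\qquad \tilde\Lambda_y(g)=\exp\Bigl(\sqrt h\,\langle b_r(y),g\rangle-\frac h2\|b_r(y)\|^2\Bigr).\tag{1}$$
The density $\Lambda_y$ describes an increment of Brownian motion conditioned to end in $S$. The first lemma finds a time at which this increment is nearly a shifted Gaussian.

**Lemma 4.6. Approximation by a Gaussian shift:** *For every $H\in(0,\frac12]$ there is $r\in[0,\frac12-H]$ such that $\mathbb E_{\nu_r}\|b_r\|^2\le4\kappa$ and, for all $h\in(0,H]$,*
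$$\mathbb E_{y\sim\nu_r}\mathbb E_g\,\bigl|\Lambda_y(g)-\tilde\Lambda_y(g)\bigr|\le4H\sqrt\kappa .$$

The field $b_r$ is the drift of Föllmer (1985); see also Lehec (2013). Choosing a time at which the drift is stable is an idea from stochastic localization (Eldan, 2020; Eldan, Lehec and Shenfeld, 2020).

For a finite $V\subset\mathbb S^{m-1}$, a matrix $G\in\mathbb R^{D\times m}$ and $h\in(0,1)$, define the enlargement
$$S[h,G]=S\cup\bigl\{x:\ \sqrt{1-h}\,x+\sqrt h\,Gv\in S\text{ for some }v\in V\bigr\}.$$
In the next two lemmas, fix $R>0$ and $\varepsilon\in(0,\frac1{10})$, and write
$$q=q(R)=1-e^{-2R},\qquad \mathcal H=\{(1-\varepsilon)^{2j}:j\ge1\}.$$

**Lemma 4.7. Gain from one block of columns:** *For every sufficiently large $m$ there are $\kappa_*\ge2$ and $V\subset\mathbb S^{m-1}$ with $|V|\le2e^{Rm}$ such that the following holds. For every $D$ and every $S$ with $\gamma(S)=e^{-\kappa}$ and $\kappa_*\le\kappa<\infty$, some $h\in\mathcal H\cap[1/\kappa,\,m^3/\kappa]$ satisfies*
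$$\mathbb P\Bigl(\ln\frac{\gamma(S[h,G])}{\gamma(S)}\ge(1-2\varepsilon)\frac{qm}2\Bigr)\ge1-\varepsilon ,$$
*where $G$ is a standard Gaussian $D\times m$ matrix.*

**Lemma 4.8. A universal menu:** *There are $c,d_0>0$, depending only on $R$ and $\varepsilon$, with the following property. For every $d\ge d_0$ there is $U\subset\mathbb S^{d-1}$ with $|U|\le e^{Rd}$ such that, under Assumption 4.5,*
$$\mathbb P(Au\notin S\text{ for all }u\in U)\le2e^{-cd}$$
*for every $D$ and every $S$ with $\gamma(S)\ge\exp(-(1-6\varepsilon)qd/2)$.*

### 4.4 The regret analysis

**Theorem 4.9. Random sections of arbitrary sets.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $d,D,N\ge1$ and $\mathcal K=\mathcal K(d,N)$. Under Assumption 4.5, every $S\subset\mathbb R^D$ with $\gamma(S)\ge e^{-(1-\varepsilon)\mathcal K}$ satisfies*
$$\mathbb P\Bigl(\sigma\{u\in\mathbb S^{d-1}:Au\in S\}\ge\frac1{2N}\Bigr)\ge1-Ce^{-c\mathcal K}.$$

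**Theorem 4.10. The regret threshold.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $d$ and $T$, with $\mathcal K=\mathcal K(d,T)$.*

*(a) Suppose $B^2\le2(1-\varepsilon)\mathcal K$ and Assumptions 4.3–4.5 hold. Run Algorithm 1 on $\lceil Te^{-\varepsilon\mathcal K/12}\rceil$ independent uniform unit vectors. Then, for every $D$,*
$$\mathfrak R_B(T)\le CTe^{-c\mathcal K}+2\Delta T .$$

*(b) Suppose $B^2\ge2(1+\varepsilon)\mathcal K$ and $D\ge\max\{d,C\mathcal K\}$. For every distribution of $A$ and every learner, there is a loss $F^1=\dots=F^T$ with values in $\{0,1\}$ such that*
$$\mathfrak R_B(T)\ge T\bigl(1-Ce^{-c\mathcal K}\bigr).$$
*This holds even if the learner knows $A$, receives exact values, and makes two extra uncharged queries in the subspace per round.*

*Remark* 4.11. Taking $N=e^{Rd}$ with $R$ large in Theorem 4.9 gives two consequences. Each holds with probability $1-Ce^{-cd}$.

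- For any Borel loss $F$, the infimum of $F$ on the range of $A$ is at most the $e^{-(1-\varepsilon)d/2}$-quantile of $F(g)$.
- A uniformly random $d$-dimensional subspace meets any given subset of $\mathbb S^{D-1}$ of measure at least $e^{-(1-\varepsilon)d/2}$. To see this, apply the theorem to the cone over that subset.

The capacity in Theorem 4.9 cannot be increased by any constant factor. Otherwise the proof of Theorem 4.10(a) would contradict part (b).

For a fixed radius and a long horizon, Neeman's inequality gives an explicit rate.

**Theorem 4.12. Long horizons.** *There is an absolute constant $C$ such that the following holds under Assumptions 4.3–4.5. Let $B\ge1$, $k=\lceil C(B^2+B\sqrt{\ln T})\rceil$ and $d\ge2k$. With an explicit menu of size $2^k$, Algorithm 1 satisfies*
$$\mathfrak R_B(T)\le\bigl(1+2^{(k+3)/2}\bigr)\sqrt T+2\Delta T.$$

**Proof skeleton of Theorems 4.9 and 4.10:** We reveal the columns of $A$ in blocks and track the set of points from which the revealed columns can reach $S$. At each block, Lemma 4.6 leaves two cases.

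If the drift is substantial, the set acts on the block like a mixture of linear functions. A Gaussian source code (Shannon, 1959) then gains about $qm/2$ in log-measure. If the drift is small, well-separated codewords produce nearly disjoint copies of the set, and the gain is about $Rm\ge qm/2$.

Thus every set gains at least as much as a half-space does, up to a small relative error. Summing over the blocks gives a universal menu, and a random rotation converts it into the section bound. The regret bound follows by applying this to a sublevel set of the average loss. Appendix A gives the full proofs.

## 5 Discussion

### 5.1 Choosing the projection dimension

Since $\mathcal K(d,T)\ge(1-\frac{\ln T}{d})\ln T$, a projection of dimension $d\ge\varepsilon^{-1}\ln T$ has capacity at least $(1-\varepsilon)\ln T$. Even the full space has capacity at most $\ln T$. In the worst case over losses, logarithmically many dimensions are therefore nearly as useful as all of them. Conversely, no horizon raises the capacity above $d/2$.

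### 5.2 Scope of the results

Theorem 4.10 determines the limit of the minimax average regret on both sides of the threshold, for $\Delta=0$ and $\mathcal K\to\infty$. It does not determine the optimal decay exponent below the threshold. Its constants are too large to make predictions at values such as $d=10$, and we report no experiments.

The upper bounds use a Gaussian projection, whereas Fang et al. (2026) use uniform entries. They also require a stream that does not react to $A$. The lower bound is a worst-case statement, and a particular language model may be easier to tune.

## 6 Conclusion

We determined when online prompt tuning in a random subspace can compete with smoothed soft prompts of the full embedding space. For arbitrary bounded losses, the boundary is $B^2=d(1-T^{-2/d})$. The proof shows that half-spaces have asymptotically the smallest random sections among all sets of the same Gaussian measure. This fact applies to any optimization method that uses Gaussian random embeddings.

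## References

- Aghajanyan, Gupta and Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. ACL, 2021.
- Amelunxen, Lotz, McCoy and Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- Audibert and Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Aydore, Zhu and Foster. Dynamic local regret for non-convex online forecasting. NeurIPS, 2019.
- Berry, Chen, Zame, Heath and Shepp. Bandit problems with infinitely many arms. *Ann. Statist.*, 1997.
- Bubeck and Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- Cartis, Massart and Otemissov. Global optimization using random embeddings. *Math. Program.*, 2023.
- Chaudhuri and Kalyanakrishnan. Quantile-regret minimisation in infinitely many-armed bandits. UAI, 2018.
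- Chen, Chen, Goldstein, Huang and Zhou. InstructZero: efficient instruction optimization for black-box large language models. arXiv, 2023.
- Dasgupta and Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- Eldan, Lehec and Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.
- Eldowa, Cesa-Bianchi, Metelli and Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- Fang, You, Shi, Wang, Wang, Zhang, Chang and Gu. Online black-box prompt optimization with regret guarantees under noisy feedback. ICLR, 2026.
- Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
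- Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
- Hanneke and Wang. A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200, 2026.
- Hazan, Singh and Zhang. Efficient regret minimization in non-convex games. ICML, 2017.
- Klartag and Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- Krishnamurthy, Langford, Slivkins and Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*, 2020.
- Larsen, Fort, Becker and Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. ICLR, 2022.
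- Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- Li, Farkhoor, Liu and Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.
- Neeman. A multidimensional version of noise stability. *Electron. Commun. Probab.*, 2014.
- Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
- Sun, Shao, Qian, Huang and Qiu. Black-box tuning for language-model-as-a-service. ICML, 2022.
- Wang, Hutter, Zoghi, Matheson and de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.

# A Regret Analysis

## A.1 Notation and standard results

We write $\Phi$ for the standard normal distribution function, and $\Lambda\gamma$ for the measure with density $\Lambda$ with respect to $\gamma$. Besides Pinsker's inequality, Hoeffding's inequality and Gaussian concentration, we use the following facts.

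**(F1) Logarithmic Sobolev inequality** (Gross, 1975). A smooth positive probability density $\Lambda$ satisfies $\mathrm{KL}(\Lambda\gamma\,\|\,\gamma)\le\frac12\int\|\nabla\ln\Lambda\|^2\Lambda\,d\gamma$.

**(F2) Hypercontractivity** (Nelson, 1973). If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$ and $\varrho\in[0,1]$, then $\mathbb P(X\in S,X'\in S)\le\gamma(S)^{2/(1+\varrho)}$.

**(F3) Spherical caps.** For $m\ge2$ and $a\in[0,1]$, we have $\sigma\{u\in\mathbb S^{m-1}:u_1\ge a\}\le(1-a^2)^{(m-1)/2}$. For fixed $a\in(0,1)$, this measure equals $(1-a^2)^{m/2}e^{o(m)}$.

**(F4) Projections** (Dasgupta and Gupta, 2003). Let $P$ be an orthogonal projection of rank $d$, and let $\theta$ be uniform on $\mathbb S^{D-1}$. For $\delta>0$, we have $\mathbb P(\|P\theta\|>(1+\delta)\sqrt{d/D})\le e^{-c(\delta)d}$ with $c(\delta)>0$.

**(F5) Finite bandits** (Audibert and Bubeck, 2009; Bubeck and Cesa-Bianchi, 2012). For scores in $[0,1]$, whose laws may depend on the past, the expected total score of Algorithm 1 exceeds that of any fixed menu entry by at most $\sqrt{8nT}$.

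**(F6) Multidimensional noise stability** (Neeman, 2014). Let $X_1,\dots,X_n$ be jointly Gaussian standard vectors with cross-covariances $\varrho_{ij}I$, where all $\varrho_{ij}\ge0$. Among sets of a given Gaussian measure, half-spaces maximize the probability of containing every $X_i$. We use this only for Theorem 4.12.

## A.2 Proofs of the lemmas and theorems

**Proof of Lemma 4.6.** For $0\le r<r+h\le1$, the function $\Lambda_y$ is a probability density with respect to $\gamma$. Differentiating the Gaussian convolution $\rho_r(y)=\mathbb E\rho_{r+h}(y+\sqrt h\,g)$ shows that $\Lambda_y\gamma$ has mean $\sqrt h\,b_r(y)$. Moreover, if $y\sim\nu_r$ and then $x\sim\Lambda_y\gamma$, the point $y+\sqrt h\,x$ has law $\nu_{r+h}$.

Define
$$\mathrm{Ent}(r)=\mathbb E_{\nu_r}\ln\rho_r\in[0,\kappa],\qquad J(r)=\tfrac12\mathbb E_{\nu_r}\|b_r\|^2,$$
$$e(r,h)=\mathbb E_{y\sim\nu_r}\mathrm{KL}(\Lambda_y\gamma\,\|\,\tilde\Lambda_y\gamma)\ge0 .$$
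By the formula for the mean, $\int\Lambda_y\ln\tilde\Lambda_y\,d\gamma=\frac h2\|b_r(y)\|^2$. Therefore
$$\mathrm{Ent}(r+h)-\mathrm{Ent}(r)=\mathbb E_{y\sim\nu_r}\mathrm{KL}(\Lambda_y\gamma\,\|\,\gamma)=hJ(r)+e(r,h).\tag{2}$$
Taking $h=1-r$ gives $J(r)\le\kappa/(1-r)$. In particular, $J\le2\kappa$ on $[0,\frac12]$, which is the first claim.

For $r+h<1$ we have $\nabla\ln\Lambda_y(x)=\sqrt h\,b_{r+h}(y+\sqrt h\,x)$. By (F1), the middle term of (2) is at most $hJ(r+h)$. Hence
$$0\le e(r,h)\le h\bigl(J(r+h)-J(r)\bigr),\tag{3}$$
and $J$ is nondecreasing.

The interval $[0,\frac12]$ contains $\lfloor1/(2H)\rfloor\ge1/(4H)$ consecutive intervals of length $H$. One of them, $[r,r+H]$, satisfies $J(r+H)-J(r)\le8\kappa H$. By (3), $e(r,h)\le8\kappa H^2$ for all $h\le H$. Pinsker's and Jensen's inequalities bound the expected $L^1$ distance by $\sqrt{2e(r,h)}\le4H\sqrt\kappa$. $\square$

**Proof of Lemma 4.7.** Here $o(1)$ refers to $m\to\infty$ with $R$ and $\varepsilon$ fixed, uniformly in $D$ and $S$.

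*Step 1: two codes.* Put $M=\lfloor e^{Rm}\rfloor$ and $\omega=\sqrt{(1-\varepsilon)qm}$.

Let $a^2=(1-\varepsilon/2)q$, so that $1-a^2>e^{-2R}$. By (F3), $M$ independent random caps $\{u:\langle u,v\rangle\ge a\}$ cover all but an $o(1)$ fraction of $\mathbb S^{m-1}$ in expectation. Also, $\|g\|^2\ge(1-\varepsilon/2)m$ with probability $1-o(1)$. Hence some $V_1\subset\mathbb S^{m-1}$ with $|V_1|\le M$ satisfies
$$\beta:=\mathbb P\Bigl(\max_{v\in V_1}\langle g,v\rangle<\omega\Bigr)=o(1).\tag{4}$$

Next let $\tau=e^{-4R}/2$. By (F3), a cap $\{u:\langle u,v\rangle\ge1-\tau\}$ has measure at most $(2\tau)^{(m-1)/2}\le e^{-Rm}$. Greedy selection therefore gives a set $V_2$ of $M$ unit vectors whose pairwise inner products are at most $1-\tau$.

Let $V=V_1\cup V_2$. Choose $\kappa_*\ge2m^3$ so large that $4m^3|V|/\sqrt{\kappa_*}\le1/m$.

*Step 2: approximation.* Given $S$, apply Lemma 4.6 with $H=m^3/\kappa$, and fix the resulting $r$. For $h\le H$ define
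$$\Gamma(G)=e^\kappa\gamma(S[h,G]),\qquad \mathrm{Err}(G)=\sum_{v\in V}\mathbb E_{y\sim\nu_r}\bigl|\Lambda_y(Gv)-\tilde\Lambda_y(Gv)\bigr|.$$
Each $Gv$ is a standard Gaussian vector, so
$$\mathbb E\,\mathrm{Err}(G)\le1/m.\tag{5}$$

Let $x\sim\gamma$ be independent of $G$, and put $X_v=\sqrt{1-h}\,x+\sqrt h\,Gv$. Write $\sqrt{1-h}\,x=y+\sqrt{1-r-h}\,g'$, where $y\sim N(0,rI)$ and $g'\sim\gamma$ are independent. Then
$$e^\kappa\,\mathbb P(X_v\in S\mid y,G)=\rho_r(y)\,\Lambda_y(Gv).\tag{6}$$

By Markov's inequality, $\nu_r(\|b_r\|>4\sqrt\kappa)\le\frac14$. So at least one of the following cases holds.

*Case 1: $\nu_r\bigl(\sqrt\kappa/m\le\|b_r\|\le4\sqrt\kappa\bigr)\ge\frac12$.*

For $y$ in this event we have $\omega/\|b_r(y)\|\le\sqrt{m^3/\kappa}<1$. Hence some $h\in\mathcal H$ satisfies
$$(1-\varepsilon)\omega\le\sqrt h\,\|b_r(y)\|\le\omega.\tag{7}$$
Any such $h$ obeys $(1-\varepsilon)^2\omega^2/16\le h\kappa\le m^3$. For large $m$ it therefore lies in $\mathcal H\cap[1/\kappa,m^3/\kappa]$, which has at most $m$ elements. We may thus fix one $h$ for which (7) holds on a set $W$ with $\nu_r(W)\ge1/(2m)$.

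Given $y$ and $G$, the probability of a union is at least that of each member. So (6) gives
$$\Gamma(G)\ge\mathbb E_{y\sim\nu_r}\max_{v\in V_1}\Lambda_y(Gv)\ge\mathbb E_{y\sim\nu_r}\max_{v\in V_1}\tilde\Lambda_y(Gv)-\mathrm{Err}(G).\tag{8}$$

Fix $y\in W$ and let $s=\sqrt h\,\|b_r(y)\|$. The vector $G^\top b_r(y)/\|b_r(y)\|$ is standard Gaussian in $\mathbb R^m$. By (4) and (7), with probability at least $1-\beta$,
$$\max_{v\in V_1}\ln\tilde\Lambda_y(Gv)\ge s\omega-\frac{s^2}2=\frac{\omega^2-(\omega-s)^2}2\ge(1-\varepsilon^2)\frac{\omega^2}2 .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-2\beta$ over $G$, this holds on at least half of the $\nu_r$-mass of $W$. Combining this with (5) and (8), we obtain with probability $1-o(1)$
$$\Gamma(G)\ge\frac1{4m}\exp\Bigl((1-\varepsilon^2)(1-\varepsilon)\frac{qm}2\Bigr)-1 .$$
Since $(1-\varepsilon^2)(1-\varepsilon)>1-2\varepsilon$, the claim follows for large $m$.

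*Case 2: the set $W=\{\|b_r\|<\sqrt\kappa/m\}$ has $\nu_r(W)\ge\frac14$.*

Choose $h\in\mathcal H$ with $m^{3/2}\le h\kappa\le2m^{3/2}$. This is possible because $(1-\varepsilon)^{-2}<2$. For $y\in W$, Pinsker's inequality gives
$$\mathbb E_g|\tilde\Lambda_y(g)-1|\le\sqrt h\,\|b_r(y)\|\le2m^{-1/4}.$$
Define
$$\eta_1(G)=\frac1M\sum_{v\in V_2}\int_W|\Lambda_y(Gv)-1|\,d\nu_r(y),$$
$$\eta_2(G)=\frac{e^\kappa}M\sum_{\substack{v,v'\in V_2\\ v\ne v'}}\mathbb P(X_v\in S,\,X_{v'}\in S\mid G).$$
Bonferroni's inequality and (6) yield
$$\Gamma(G)\ge M\Bigl(\frac14-\eta_1(G)-\eta_2(G)\Bigr).$$

By (5), $\mathbb E\eta_1\le2m^{-1/4}+1/m$. For distinct $v,v'\in V_2$, the vectors $X_v$ and $X_{v'}$ have correlation
$$\varrho=1-h+h\langle v,v'\rangle\in[0,\,1-\tau h].$$
Since $2/(1+\varrho)\ge1+(1-\varrho)/2$, fact (F2) gives
$$\mathbb E\eta_2\le Me^{-\kappa\tau h/2}\le\exp\bigl(Rm-\tau m^{3/2}/2\bigr)=o(1).$$
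Thus $\Gamma(G)\ge M/8$ with probability $1-o(1)$. As $R\ge q/2$, the claim follows for large $m$. $\square$

**Proof of Lemma 4.8.** Fix $m$ large enough that:

- Lemma 4.7 applies;
- $\ln(3m)\le\varepsilon Rm$;
- every interval $[s,2m^3s]$ contains at most $m$ points of $\mathcal H$.

Take $V$ and $\kappa_*$ from that lemma. Let $n=\lfloor(1-\varepsilon)d/m\rfloor$. Split $A$ into blocks $G_1,\dots,G_n$ of $m$ columns each, followed by at least $\varepsilon d$ spare columns.

*Step 1: growing the set.* Let $S_0=S$, and write $\kappa_k=-\ln\gamma(S_k)$. If $\kappa_{k-1}\ge\kappa_*$, let $h_k$ be the largest value that satisfies Lemma 4.7 for $S_{k-1}$, and put $S_k=S_{k-1}[h_k,G_k]$. Otherwise call step $k$ idle, and put $h_k=0$ and $S_k=S_{k-1}$.

By induction and Fubini's theorem, these choices are measurable. The sequence $\kappa_k$ is nonincreasing, and $(S_{k-1},h_k)$ is independent of $G_k$.

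Call a step successful if it is idle or if $\kappa_{k-1}-\kappa_k\ge(1-2\varepsilon)qm/2$. Given the past, each step succeeds with probability at least $1-\varepsilon$. By Hoeffding's inequality, at least $(1-2\varepsilon)n$ steps succeed, except with probability $e^{-2\varepsilon^2n}$.

On that event some step must be idle. Otherwise, for large $d$,
$$\kappa_n\le(1-6\varepsilon)\frac{qd}2-(1-2\varepsilon)^2\frac{qmn}2<0,$$
which is impossible. Hence $\gamma(S_n)\ge e^{-\kappa_*}$. The spare columns are independent of $S_n$, so one of them lies in $S_n$, except with probability $\exp(-\varepsilon de^{-\kappa_*})$.

*Step 2: recovering a unit vector.* Let $u_n$ be the coordinate vector of that spare column, so $Au_n\in S_n$. Suppose $u_k$ is a unit vector that vanishes on blocks $1,\dots,k$ and satisfies $Au_k\in S_k$.

If $Au_k\in S_{k-1}$, put $u_{k-1}=u_k$. Otherwise the definition of the enlargement provides $v_k\in V$ such that
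$$u_{k-1}=\sqrt{1-h_k}\,u_k+\sqrt{h_k}\,v_k$$
satisfies $Au_{k-1}\in S_{k-1}$, where $v_k$ is placed in block $k$. The two summands are orthogonal, so $u_{k-1}$ is a unit vector. We end with $Au_0\in S$.

*Step 3: counting the possible outputs.* Let $i_k=\lceil\log_2\kappa_{k-1}\rceil$ at non-idle steps, and $i_k=0$ at idle steps. This is a nonincreasing sequence in $\{0,\dots,\lceil\log_2d\rceil\}$. There are at most $(n+1)^{\lceil\log_2d\rceil}$ such sequences.

Given $i_k\ge1$, the value $h_k$ lies in $\mathcal H\cap[2^{-i_k},2m^32^{-i_k}]$, which has at most $m$ elements. Each backward step has at most $|V|+1\le3e^{Rm}$ options, and the spare column has at most $d$.

Let $U$ consist of the vectors produced by all these combinations. It does not depend on $A$, $S$ or $D$, and it contains $u_0$. For large $d$,
$$|U|\le d\,(n+1)^{\lceil\log_2d\rceil}\bigl(3me^{Rm}\bigr)^n\le\exp\bigl((1-\varepsilon^2)Rd+O(\ln^2d)\bigr)\le e^{Rd}.\qquad\square$$

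**Proof of Theorem 4.9.** It suffices to prove the statement with $8\varepsilon$ in place of $\varepsilon$, for $\varepsilon<\frac1{10}$. By enlarging $C$, we may assume that $\mathcal K$ exceeds any given constant depending on $\varepsilon$.

Consider the finite grid of rates $\varepsilon(1+\varepsilon)^j$, $j\ge0$, stopped at the first value above $\ln(1/\varepsilon)$. Put $R'=(\ln N)/d$. We choose a grid rate $R$ and a dimension $d'\le d$.

- If $R'\ge\varepsilon$, take $d'=d$ and the largest grid rate $R\le R'$. Either $R\ge R'/(1+\varepsilon)$ or $q(R)\ge1-\varepsilon$. Since $q$ is concave and at most $1$, both alternatives give $q(R)\ge(1-\varepsilon)q(R')$.
- If $R'<\varepsilon$, take $R=\varepsilon$ and $d'=\lfloor(\ln N)/\varepsilon\rfloor$. Then $d'q(R)/2\ge(1-\varepsilon)(\ln N-\varepsilon)$.

In both cases,
$$e^{Rd'}\le N,\qquad d'\ge\mathcal K,\qquad d'q(R)/2\ge(1-2\varepsilon)\mathcal K.$$
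Apply Lemma 4.8 to the first $d'$ columns of $A$. We obtain a fixed $U\subset\mathbb S^{d-1}$ with $|U|\le N$ such that $\mathbb P(AU\cap S=\emptyset)\le2e^{-c\mathcal K}$. The constants are uniform because the grid is finite.

Let $O$ be an independent Haar orthogonal $d\times d$ matrix, and let $\Sigma(A)=\sigma\{u:Au\in S\}$. A union bound gives
$$\mathbb P(AOU\cap S\ne\emptyset\mid A)\le N\Sigma(A).$$
Since $AO$ has the same law as $A$,
$$\tfrac12\,\mathbb P\bigl(\Sigma(A)<\tfrac1{2N}\bigr)\le\mathbb P(AOU\cap S=\emptyset)\le2e^{-c\mathcal K}.\qquad\square$$

**Proof of Theorem 4.10(a).** Let $\bar F=\frac1T\sum_tF^t$. Condition on $A$ and on the menu, which fixes the best menu entry. By (F5) and Assumption 4.4,
$$\mathbb E\sum_tF^t(Az^t)\le T\,\mathbb E\min_i\bar F(Au_i)+\sqrt{8nT}+2\Delta T.\tag{9}$$
As $\mathcal K\le\ln T$, the menu size satisfies $n\le2Te^{-\varepsilon\mathcal K/12}$. Hence $\sqrt{8nT}\le4Te^{-\varepsilon\mathcal K/24}$.

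We may assume $\mathcal K>0$. Put $\kappa=(1-\varepsilon/3)\mathcal K$, and let $Q$ be the least $s$ with $\gamma(\bar F\le s)\ge e^{-\kappa}$. Then $\gamma(\bar F<Q)\le e^{-\kappa}$.

*The menu reaches $Q$.* Let $N=Te^{-\varepsilon\mathcal K/6}$. The Lipschitz property of the capacity gives $\mathcal K(d,N)\ge(1-\varepsilon/6)\mathcal K$, so $\kappa\le(1-\varepsilon/6)\mathcal K(d,N)$. Theorem 4.9 therefore applies to $\{\bar F\le Q\}$. The menu misses this set with probability at most $Ce^{-c\mathcal K}+\exp(-n/(2N))$, and $n/N\ge e^{\varepsilon\mathcal K/12}$. After adjusting the constants,
$$\mathbb E\min_i\bar F(Au_i)\le Q+Ce^{-c\mathcal K}.\tag{10}$$

*No comparator does much better than $Q$.* Let $\|w\|\le B$. Under $N(w,I)$, the log-likelihood ratio with respect to $\gamma$ is Gaussian. Its mean is $\|w\|^2/2\le(1-\varepsilon)\mathcal K$, and its variance is $\|w\|^2\le2\mathcal K$. It exceeds $(1-2\varepsilon/3)\mathcal K$ with probability at most $e^{-\varepsilon^2\mathcal K/36}$. Hence
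$$\mathbb P\bigl(\bar F(w+g)<Q\bigr)\le e^{(1-2\varepsilon/3)\mathcal K-\kappa}+e^{-\varepsilon^2\mathcal K/36}\le2e^{-\varepsilon^2\mathcal K/36}.$$
Thus $\mathbb E\bar F(w+g)\ge Q-2e^{-\varepsilon^2\mathcal K/36}$. Combining this with (9) and (10) proves the claim. $\square$

**Proof of Theorem 4.10(b).** We may assume that $\mathcal K$, and hence $d\ge2\mathcal K$, is large. Regret is nondecreasing in $B$, so we take $B^2=2(1+\varepsilon)\mathcal K$. Choose $\delta\in(0,1)$ such that
$$(1+\varepsilon)(1-\delta)^2(1+\delta)^{-4}\ge1+\varepsilon/2,$$
and take $C$ large enough that $D\ge4B^2/\delta^2$.

Draw $\theta$ uniformly from $\mathbb S^{D-1}$. Let $F^t=1-\mathbf 1_{S_\theta}$ for all $t$, where
$$S_\theta=\bigl\{x:\ \langle x,\theta\rangle\ge(1-\delta)B,\ \ \|x\|\le(1+\delta)\sqrt D\bigr\}.$$
This describes a generator with one good text and one bad text. By Gaussian concentration, the comparator $w=B\theta$ has expected loss at most $e^{-\delta^2B^2/2}+e^{-\delta^2D/8}\le2e^{-c\mathcal K}$ per round.

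Fix $A$ and the learner's random seed. Let $P$ project onto a $d$-dimensional subspace containing the range of $A$. Run the learner with every answer equal to $1$. It plays or queries at most $3T$ points $x_i$ of this subspace, and these do not depend on $\theta$. If none lies in $S_\theta$, the real run coincides with this one and has total loss $T$.

By (F4), $\|P\theta\|\le(1+\delta)\sqrt{d/D}$ except with probability $e^{-cd}$. On that event, $x_i\in S_\theta$ implies
$$\Bigl\langle\frac{x_i}{\|x_i\|},\frac{P\theta}{\|P\theta\|}\Bigr\rangle\ge a:=\frac{(1-\delta)B}{(1+\delta)^2\sqrt d}.\tag{11}$$
The direction $P\theta/\|P\theta\|$ is uniform on the unit sphere of the subspace. If $a\ge1$, then (11) has probability zero.

Otherwise, put $q=1-T^{-2/d}$. Then $a^2\ge(1+\varepsilon/2)q$, and Bernoulli's inequality gives $1-a^2\le(1-q)^{1+\varepsilon/2}$. By (F3), for large $d$ the probability of (11) is at most
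$$T^{-(1+\varepsilon/2)(d-1)/d}\le T^{-1-\varepsilon/4}.$$

The learner therefore finds $S_\theta$ with probability at most $e^{-cd}+3T^{-\varepsilon/4}\le Ce^{-c\mathcal K}$. The claimed bound holds on average over $\theta$, and hence for some fixed $\theta$. $\square$

**Proof of Theorem 4.12.** Let $e_j$ denote the coordinate vectors, and use the menu
$$U=\Bigl\{k^{-1/2}\sum_{i=1}^ke_{j_i}:\ j_i\in\{2i-1,2i\}\Bigr\}.$$
Its inner products are nonnegative. Let $\gamma(S)=1-\Phi(s)$. Applying (F6) to the complement of $S$ gives
$$\mathbb P(AU\cap S\ne\emptyset)\ge\mathbb P(X\ge s),\qquad X=k^{-1/2}\sum_{i=1}^k\max\{g_{2i-1},g_{2i}\}.$$
By the Neyman–Pearson lemma, $\mathbb P(w+g\in S)\le1-\Phi(s-B)$ whenever $\|w\|\le B$.

The maximum of two independent standard normals has the law of $\zeta+\psi(\zeta)$, where $\zeta\sim N(0,1)$ and
$$\psi(x)=\Phi^{-1}\bigl(\sqrt{\Phi(x)}\bigr)-x.$$
The function $\psi$ is positive and continuous. Gaussian tail asymptotics give $\psi(x)\to\infty$ as $x\to-\infty$, and $x\psi(x)\to\ln2$ as $x\to\infty$. Hence $\psi(x)\ge c_0/(1+x_+)$ for an absolute constant $c_0>0$.

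We may therefore realize $X=Z+k^{-1/2}\sum_i\psi(\zeta_i)$, where the $\zeta_i$ are independent standard normals and $Z=k^{-1/2}\sum_i\zeta_i\sim N(0,1)$. By Gaussian concentration, $\sum_i(\zeta_i)_+\le k+\sqrt{k\ln T}$ except with probability $T^{-1/2}$. On that event, the arithmetic–harmonic mean inequality gives
$$X-Z\ge\frac{c_0k}{2\sqrt k+\sqrt{\ln T}}\ge B,$$
provided $C$ is large enough.

It follows that $\mathbb P(AU\cap S\ne\emptyset)\ge\mathbb P(w+g\in S)-T^{-1/2}$ for every $S$. Integrating over the sublevel sets of $\bar F$ gives
$$\mathbb E\min_{u\in U}\bar F(Au)\le\mathbb E\bar F(w+g)+T^{-1/2}.$$
Inequality (9) with $n=2^k$ completes the proof. $\square$
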